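\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Bopt}{B^{\mathrm{optim}}}
\newcommand{\Bs}{B_{\mathrm{static}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}[corollary]{Remark}

\title{A short route from convexity to optimal batch size schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Bu and Xu bound the loss of stochastic gradient descent in terms of its learning rate and batch size schedules, and minimize a continuous version of this bound under a data budget. We prove the bound and the optimal schedule from scratch, with the same constants, by expanding one square for each. No last-iterate theorem, double sum or Lagrange multiplier is needed. The argument also gives uniqueness and the exact excess cost of every other schedule. For Lipschitz losses, it shows that the continuous formula, introduced as an approximation, is a valid upper bound for the discrete algorithm.
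\end{abstract}

\section{Introduction}

A training run with a fixed data budget must divide its samples among its iterations. Gradient noise from different iterations affects the final loss by different amounts, so an equal division is usually not the best one. The main theorem of \citet[Theorem 3]{li} determines the best division for any prescribed learning rate schedule, as measured by a loss formula from convex optimization.

Their derivation has three stages. It quotes a last-iterate bound of \citet{defazio} and rearranges its double sum, then replaces sums by integrals, and finally solves the first-order condition of a Lagrangian. Most of the work lies in the quoted bound. Such bounds are usually proved by comparing suffix averages \citep{shamir,orabona} or by summing inequalities against a moving reference point \citep{zamani,liu,attia}. The Moreau envelope, used as a potential by \citet{davis}, has recently given another approach to the last iterate \citep{grimmer,condat,ou}.

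The final stage is a square-root allocation problem, of a kind that goes back to \citet{neyman}. For other loss models, batch sizes have been allocated by a multiplier \citep{bordelon} and by the Cauchy--Schwarz inequality with its equality case \citep{wang}. The latter is the shortest earlier treatment of batch size schedules that we know. Appendix~\ref{app:compare} compares these arguments with ours.

This note asks:
\begin{center}
\textbf{How little is needed to get from convexity to the optimal batch size schedule?}
\end{center}

Our answer is convexity along a line and two expanded squares. We evaluate the loss at a shifted point, chosen so that the stochastic gradient cancels from its argument. The noise then enters only through a quadratic, and the loss bound telescopes directly to its final form. In continuous time, the square root of the resulting noise weight is an exact derivative, so a second square identifies the optimal schedule.

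\paragraph{Contributions:}
\begin{enumerate}
\item \textbf{Loss bound by one telescoping sum.} Theorems~\ref{thm:lr} and~\ref{thm:joint} are Theorems 1 and 2 of \citet{li}. A one-step inequality replaces both the quoted theorem and its rearrangement. This is the largest saving.
\item \textbf{Optimal schedule by one identity.} Theorem~\ref{thm:main} is their Theorem 3. One identity gives the formula, global optimality, uniqueness and both of their corollaries. Completing the square is the classical computation behind Cauchy--Schwarz and optimal importance sampling \citep{kahn}. We claim no novelty for that device, and at this stage alone the saving over a Cauchy--Schwarz proof is small.
\item \textbf{No approximation step.} For Lipschitz losses, Theorem~\ref{thm:direct} reaches the continuous formula directly from the discrete algorithm. With Theorem~\ref{thm:main} it forms a complete derivation that does not use Theorems~\ref{thm:lr} and~\ref{thm:joint}.
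\end{enumerate}

\section{Discrete loss bound by a shifted iterate}

Let $L:\R^d\to\R$ be convex, with a minimizer $\w_*$ and minimum $L_*$. Stochastic gradient descent (SGD) runs $\w_{t+1}=\w_t-\eta_t\g_t$ from a fixed $\w_1$, with deterministic $\eta_t\ge0$. We write $D=\|\w_1-\w_*\|$ and make the usual assumptions
\[
\E\|\g_t\|^2<\infty,\qquad \bar\g_t:=\E[\g_t\mid\w_1,\dots,\w_t]\in\partial L(\w_t).
\]
Convexity is used only in the following form: for any vector $\vv$ and $0\le s'\le s$,
\begin{equation}\label{eq:line}
L(\w_t-s'\vv)\le L(\w_t-s\vv)+(s-s')\langle\bar\g_t,\vv\rangle .
\end{equation}
Indeed, $s\mapsto L(\w_t-s\vv)+s\langle\bar\g_t,\vv\rangle$ is convex and, by the subgradient inequality, minimal at $0$. Hence it is nondecreasing for $s\ge0$.

\subsection{From convexity to the last iterate}

The first result covers arbitrary learning rates (see Appendix~\ref{app:lr} for the proof).

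\begin{theorem}\label{thm:lr}
Fix $\tau$ with $\eta_\tau>0$, so that $S_t:=\sum_{k=t}^{\tau}\eta_k$ is positive for $t\le\tau$. Then
\begin{equation}\label{eq:lr}
\E L(\w_\tau)\le L_*+\frac{D^2}{2S_1}+\frac12\sum_{t=1}^{\tau-1}\frac{\eta_t^2\,\E\|\g_t\|^2}{S_{t+1}}+\frac{\eta_\tau}{2}\E\|\g_\tau\|^2 .
\end{equation}
\end{theorem}

The proof follows the quantity $L(\w_t-S_t\vv_t)+\frac{S_t}{2}\|\vv_t\|^2$ along an explicit sequence $\vv_t$. It combines two earlier ideas. The point $\w_t-S_t\vv_t$ is a moving reference point in the sense of \citet{zamani}. The minimum of the quantity over $\vv_t$ is a Moreau envelope with parameter proportional to the remaining learning rate, as in \citet{grimmer} and \citet{condat}. Keeping the loss inside the potential avoids expanding the reference point over past iterates, and choosing $\vv_t$ explicitly avoids proximal points.

\subsection{From the last iterate to batch sizes}

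As in \citet{li}, the batch size $B_t$ enters through the assumption
\begin{equation}\label{eq:noise}
\E\|\g_t\|^2\le G^2+X/B_t ,
\end{equation}
where $G\ge0$ controls the mean gradient and $X\ge0$ the variance of one sample.

\begin{theorem}\label{thm:joint}
In the setting of Theorem~\ref{thm:lr}, assumption \eqref{eq:noise} implies
\[
\E L(\w_\tau)\le L_*+\frac{D^2}{2S_1}+\frac12\sum_{t=1}^{\tau-1}\frac{\eta_t^2(G^2+X/B_t)}{S_{t+1}}+\frac{\eta_\tau}{2}(G^2+X/B_\tau).
\]
\end{theorem}
\begin{proof}
Bound each second moment in \eqref{eq:lr} by \eqref{eq:noise}.
\end{proof}

\section{Continuous loss bound and its optimal schedule}

Now let $t$ range over $[0,T]$. Let $\eta_t\ge0$ be any integrable function with $\int_t^T\eta_k\,dk>0$ for $t<T$, so that the denominators below do not vanish. Put
\[
r_t:=\sqrt{\int_t^T\eta_k\,dk},\qquad b_t:=\frac{\eta_t}{r_t},\qquad J(B):=\int_0^T\frac{b_t^2}{B_t}\,dt .
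\]
In this notation, the continuous loss formula of \citet{li} is
\begin{equation}\label{eq:cont}
\mathcal L(B):=L_*+\frac{D^2}{2r_0^2}+\frac{G^2}{2}\int_0^Tb_t^2\,dt+\frac X2\,J(B).
\end{equation}

\subsection{Optimal batch size under a data or compute budget}

Fix a data budget $K>0$; for a fixed model, this is also a compute budget. Call a measurable schedule $B_t\ge0$ \emph{feasible} if $\int_0^TB_t\,dt=K$. Where $B_t=0$, we read $0/0$ as $0$ and $x/0$ as $\infty$ for $x>0$. Only the last term of \eqref{eq:cont} involves $B$, so the problem is to minimize $J$ over feasible schedules. Its solution is the main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Every feasible schedule satisfies
\begin{equation}\label{eq:identity}
J(B)=\frac{4r_0^2}{K}+\int_0^T\frac{1}{B_t}\Big(b_t-\frac{2r_0}{K}B_t\Big)^2dt .
\end{equation}
The minimizer of $J$ is unique up to null sets and equals
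\begin{equation}\label{eq:opt}
\Bopt_t=K\,\frac{b_t}{\int_0^Tb_k\,dk}=\frac K2\,\frac{\eta_t}{\sqrt{\int_0^T\eta_k\,dk\int_t^T\eta_k\,dk}} .
\end{equation}
It is unchanged when $\eta$ is multiplied by a positive constant, and it does not involve the model-dependent constants $L_*,D,G,X$.
\end{theorem}

\begin{remark}
Under \eqref{eq:opt}, the fraction of data still unused at time $t$ is $r_t/r_0$; Table~\ref{tab:examples} gives examples. Moreover, $\eta_t/\Bopt_t=2r_0r_t/K$ wherever $\eta_t>0$. Thus the optimal schedule makes the learning rate per sample decay linearly in the data consumed, whatever the shape of $\eta$.
\end{remark}

\begin{table}[htb]
\centering
\caption{Optimal schedules for peak learning rate $\eta_{\max}$, with $x=t/T$ and $\Bs=K/T$. The WSD schedule is constant until time $cT$ and then decays linearly to zero.}
\label{tab:examples}
\smallskip
\begin{tabular}{lcc}
\toprule
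learning rate & unused data $r_t/r_0$ & noise term $\frac X2J(\Bopt)$\\
\midrule
constant & $\sqrt{1-x}$ & $2\eta_{\max}X/\Bs$\\[2pt]
cosine & $\sqrt{1-x-\sin(\pi x)/\pi}$ & $\eta_{\max}X/\Bs$\\[2pt]
linear & $1-x$ & $\eta_{\max}X/\Bs$\\[2pt]
WSD & $\begin{cases}\sqrt{1-2x/(1+c)}&x\le c\\ (1-x)/\sqrt{1-c^2}&x>c\end{cases}$ & $(1+c)\eta_{\max}X/\Bs$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The same identity measures variance reduction}

The optimal value and the comparison with a static batch size need no further inequality.

\begin{corollary}
Under $\Bopt$, the last term of \eqref{eq:cont} equals $\frac{2X}{K}\int_0^T\eta_t\,dt$. Under the static schedule $\Bs=K/T$, it exceeds this value by
\[
\frac{X}{2\Bs}\int_0^T\Big(b_t-\frac{2r_0}{T}\Big)^2dt\ \ge\ 0 .
\]
\end{corollary}
\begin{proof}
Evaluate \eqref{eq:identity} at the two schedules.
\end{proof}

\subsection{The continuous formula bounds discrete SGD}

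\citet{li} obtain \eqref{eq:cont} by replacing sums with integrals. For Lipschitz losses this step can be skipped: running the proof of Theorem~\ref{thm:lr} with $r_t$ as the clock gives \eqref{eq:cont} as an upper bound (see Appendix~\ref{app:direct}).

\begin{theorem}\label{thm:direct}
Let $L$ be convex and $G$-Lipschitz, let $T$ be an integer, and let $B$ be feasible. For $n=1,\dots,T$, run SGD with learning rate $\hat\eta_n=\int_{n-1}^n\eta_t\,dt$ and a positive batch size $\hat B_n\ge\int_{n-1}^nB_t\,dt$. Assume $\E\|\g_n\|^2\le G^2+X/\hat B_n$. Then
\begin{equation}\label{eq:direct}
\E L(\w_{T+1})\le L_*+\frac{D^2}{4r_0^2}+2\sum_{n=1}^T(r_{n-1}-r_n)^2\Big(G^2+\frac{X}{\hat B_n}\Big)\le\mathcal L(B).
\end{equation}
\end{theorem}

For $B=\Bopt$, the condition on the batch size reads $\hat B_n\ge K(r_{n-1}-r_n)/r_0$. Rounding up to positive integers costs at most $T$ extra samples. The middle expression in \eqref{eq:direct} is always finite, even for a constant learning rate, where $\int_0^Tb_t^2\,dt$ diverges.

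The closest earlier bound we know is that of \citet[Lemma 1]{attia}. It treats projected SGD with a fixed second-moment bound and monotone Lipschitz schedules sampled on a grid. The integral there has coefficient $2$ in place of $\frac12$, and there is a discretization remainder.

\section{Conclusion}

The loss bound and the optimal batch size schedule of \citet{li} follow from \eqref{eq:line}, one derivative and two expanded squares. As in their theorem, optimality refers to the loss formula \eqref{eq:cont}, not to the actual loss on each convex problem. We have not revisited their extensions to nonlinear costs and weight decay, or their experiments.

\begin{thebibliography}{99}
\small
\bibitem[Attia and Koren(2025)]{attia} A.~Attia and T.~Koren. Learning rate annealing improves tuning robustness in stochastic optimization. arXiv:2503.09411, 2025.
\bibitem[Bordelon and Mori(2026)]{bordelon} B.~Bordelon and F.~Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
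\bibitem[Condat and Richt\'arik(2026)]{condat} L.~Condat and P.~Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
\bibitem[Davis and Drusvyatskiy(2019)]{davis} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1), 2019.
\bibitem[Defazio et~al.(2023)]{defazio} A.~Defazio, A.~Cutkosky, H.~Mehta and K.~Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.
\bibitem[Grimmer and Shen(2026)]{grimmer} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
\bibitem[Kahn and Marshall(1953)]{kahn} H.~Kahn and A.~W. Marshall. Methods of reducing sample size in Monte Carlo computations. \emph{Journal of the Operations Research Society of America}, 1(5), 1953.
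\bibitem[Li et~al.(2026)]{li} J.~Li, Z.~Bu and S.~Xu. Towards joint scaling laws with optimal batch size schedules. arXiv:2607.27731, 2026.
\bibitem[Liu and Zhou(2023)]{liu} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531, 2023.
\bibitem[Neyman(1934)]{neyman} J.~Neyman. On the two different aspects of the representative method. \emph{Journal of the Royal Statistical Society}, 97(4), 1934.
\bibitem[Orabona(2020)]{orabona} F.~Orabona. Last iterate of SGD converges (even in unbounded domains). Blog post, parameterfree.com, August 2020.
\bibitem[Ou et~al.(2026)]{ou} W.~Ou, A.~Paudice and X.~Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.
\bibitem[Shamir and Zhang(2013)]{shamir} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
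\bibitem[Wang et~al.(2026)]{wang} J.~Wang, B.~Li, Z.~Zhou, M.~Wang, Y.~Sun, J.~Zhang, X.~Cai and L.~Wu. Fast catch-up, late switching: optimal batch size scheduling via functional scaling laws. \emph{ICLR}, 2026. arXiv:2602.14208.
\bibitem[Zamani and Glineur(2023)]{zamani} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Theorem~\ref{thm:lr}}\label{app:lr}

\begin{proof}
Define
\[
\vv_1=\frac{\w_1-\w_*}{S_1},\qquad
\vv_{t+1}=\vv_t-\frac{\eta_t\g_t}{S_{t+1}}\quad(t<\tau),\qquad
\Phi_t=L(\w_t-S_t\vv_t)+\frac{S_t}{2}\|\vv_t\|^2 .
\]
Then $\Phi_1=L_*+D^2/(2S_1)$. The gradient cancels in $\w_{t+1}-S_{t+1}\vv_{t+1}=\w_t-S_{t+1}\vv_t$. Apply \eqref{eq:line} with $(s',s)=(S_{t+1},S_t)$, expand $\|\vv_{t+1}\|^2$, and use $S_{t+1}\le S_t$ to get
\[
\Phi_{t+1}\le\Phi_t+\eta_t\langle\bar\g_t-\g_t,\vv_t\rangle+\frac{\eta_t^2\|\g_t\|^2}{2S_{t+1}}\qquad(t<\tau).
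\]
At the last iterate, \eqref{eq:line} with $(s',s)=(0,\eta_\tau)$ and $2\langle\g_\tau,\vv_\tau\rangle\le\|\g_\tau\|^2+\|\vv_\tau\|^2$ give
\[
L(\w_\tau)\le\Phi_\tau+\eta_\tau\langle\bar\g_\tau-\g_\tau,\vv_\tau\rangle+\frac{\eta_\tau}{2}\|\g_\tau\|^2 .
\]
Add these inequalities and take expectations. Each inner product has mean zero, because $\vv_t$ is a square-integrable function of $\w_1,\dots,\w_t$. What remains is \eqref{eq:lr}.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $b_t=-2\,dr_t/dt$ and $r_T=0$, we have $\int_0^Tb_t\,dt=2r_0$.\footnote{This needs only integrability of $\eta$. On $[0,T']$ with $T'<T$, the function $r^2$ is absolutely continuous and bounded away from zero, so $r$ is absolutely continuous and $\int_0^{T'}b_t\,dt=2(r_0-r_{T'})$. Monotone convergence extends this to $T'=T$.}
For feasible $B$, expanding the square therefore gives
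\[
\int_0^T\frac1{B_t}\Big(b_t-\frac{2r_0}{K}B_t\Big)^2dt
=J(B)-\frac{4r_0}{K}\cdot2r_0+\frac{4r_0^2}{K^2}\cdot K
=J(B)-\frac{4r_0^2}{K},
\]
where both sides may be $+\infty$. This is \eqref{eq:identity}. The left side is nonnegative and vanishes exactly when $B_t=Kb_t/(2r_0)$ almost everywhere. That schedule has integral $K$ and is \eqref{eq:opt}. The formula involves only $K$ and $\eta$, and a constant factor in $\eta$ cancels from it.
\end{proof}

\subsection{Theorem~\ref{thm:direct}}\label{app:direct}

\begin{proof}
Let $\delta_n=r_{n-1}-r_n\ge0$, so that $\hat\eta_n=r_{n-1}^2-r_n^2=2r_n\delta_n+\delta_n^2$. Define
\[
\vv_1=\frac{\w_1-\w_*}{2r_0},\qquad
\vv_{n+1}=\vv_n-\delta_n\g_n,\qquad
\Psi_n=L(\w_n-2r_{n-1}\vv_n)+\|\vv_n\|^2 .
\]
Then $\Psi_1=L_*+D^2/(4r_0^2)$, and $\Psi_{T+1}\ge L(\w_{T+1})$ because $r_T=0$. This time
\[
\w_{n+1}-2r_n\vv_{n+1}=\w_n-2r_n\vv_n-\delta_n^2\g_n .
\]
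Removing the last term changes $L$ by at most $G\delta_n^2\|\g_n\|$. Apply \eqref{eq:line} with $(s',s)=(2r_n,2r_{n-1})$ and expand $\|\vv_{n+1}\|^2$ to get
\[
\Psi_{n+1}\le\Psi_n+2\delta_n\langle\bar\g_n-\g_n,\vv_n\rangle+\delta_n^2\big(G\|\g_n\|+\|\g_n\|^2\big).
\]
The inner product has mean zero as before. Since $2G\|\g_n\|\le G^2+\|\g_n\|^2$, the last bracket has mean at most $2(G^2+X/\hat B_n)$. Summing over $n$ proves the first inequality of \eqref{eq:direct}.

For the second, $2\delta_n=\int_{n-1}^nb_t\,dt$, so Cauchy--Schwarz gives
\[
4\delta_n^2\le\int_{n-1}^nb_t^2\,dt
\qquad\text{and}\qquad
\frac{4\delta_n^2}{\hat B_n}\le\int_{n-1}^n\frac{b_t^2}{B_t}\,dt .
\]
Multiply these by $G^2/2$ and $X/2$ respectively, sum over $n$, and use $D^2/(4r_0^2)\le D^2/(2r_0^2)$.
\end{proof}

\section{What do existing proofs require?}\label{app:compare}

Table~\ref{tab:compare} lists the ingredients of the closest arguments. Several of them address other problems or prove more. In particular, \citet{zamani} and \citet{condat} obtain exact worst-case constants, the latter for a smooth loss plus a proximal term, and \citet{wang} allocate data for a different noise weight.

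\begin{table}[htb]
\centering
\small
\caption{Ingredients of earlier arguments and of the present one.}
\label{tab:compare}
\smallskip
\begin{tabularx}{\linewidth}{llX}
\toprule
stage & argument & ingredients\\
\midrule
loss bound & \citet{li} & Theorem 10 of \citet{defazio}, partial fractions, exchange of a double sum, telescoping\\
& \citet{zamani} & moving reference point, Jensen's inequality over all past iterates, weights chosen to cancel the intermediate losses\\
& \citet{condat} & Moreau envelope, optimality conditions for proximal points, sum-of-squares certificate\\
& Appendix~\ref{app:lr} & inequality \eqref{eq:line}, an expanded square, telescoping\\
\midrule
allocation & \citet{li} & integral of $b_t$, Lagrangian, stationarity, solving for the multiplier; sufficiency is left implicit\\
& \citet{wang} & Cauchy--Schwarz, its equality case, normalization\\
& Appendix~\ref{app:main} & integral of $b_t$, an expanded square\\
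\bottomrule
\end{tabularx}
\end{table}

\end{document}
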